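\documentclass[a4paper, 11pt, reqno]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On transport plans supported on a hyperplane:\\
a short proof for marginals with nonincreasing densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_1, \dots, \mu_N$ be probability measures with nonincreasing densities on their supports $[l_k, r_k]$, and let $C$ be the sum of their means. A theorem of Wang and Wang, proved again by Zimin, says that they are the marginals of a measure on the hyperplane $\{x_1 + \dots + x_N = C\}$ exactly when no length $r_k - l_k$ exceeds $C - (l_1 + \dots + l_N)$. We give a short proof by duality. After a common linear function is subtracted from the dual potentials, the required inequality follows by integrating them along a single line segment. No discretization, induction or analysis of extreme points is needed.
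\end{abstract}

\noindent\textbf{Keywords}\enspace Multimarginal optimal transportation $\cdot$ Repulsive harmonic cost $\cdot$ Joint mixability $\cdot$ Duality

\section{Introduction}
\subsection{The repulsive harmonic cost and flat tuples of measures}

Consider compactly supported probability measures $\mu_1, \dots, \mu_N$ on $\R$. A \emph{transport plan} is a probability measure $\gamma$ on $\R^N$ with these marginals, and the multimarginal Monge--Kantorovich problem asks for a plan with the least value of $\int c\,d\gamma$. One cost of interest, studied in \cite{DGN} as a model for the Coulomb cost of density functional theory, is the repulsive harmonic cost
\[
c(x) = -\sum_{i, j = 1}^N (x_i - x_j)^2 = 2(x_1 + \dots + x_N)^2 - 2N\sum_{k = 1}^N x_k^2.
\]
The marginals determine the integrals of $\sum_k x_k^2$ and of $\sum_k x_k$, so the problem is to minimize the variance of $x_1 + \dots + x_N$. In particular, a plan concentrated on a hyperplane $\{x_1 + \dots + x_N = C\}$ is optimal. When such a plan exists, the tuple $\{\mu_k\}_{k = 1}^N$ is called \emph{flat} \cite{DGN, Zimin} or \emph{jointly mixable} \cite{WW16}.

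Write $\E(\mu)$ for the mean of $\mu$. Our purpose is a new proof of the following criterion.

\begin{theorem}[{\cite[Theorem 3.2]{WW16}, \cite{Zimin}}]\label{thm:main}
For $k = 1, \dots, N$, let $\mu_k$ be an absolutely continuous probability measure with support $[l_k, r_k]$ whose density is nonincreasing on $[l_k, r_k]$. The tuple $\{\mu_k\}_{k = 1}^N$ is flat if and only if
\begin{equation}\label{eq:condition}
\max_{1 \le k \le N}(r_k - l_k) \le \sum_{k = 1}^N \bigl(\E(\mu_k) - l_k\bigr).
\end{equation}
\end{theorem}

The difficulty lies in the sufficiency. In Section~\ref{sec:measures} we restate flatness as an inequality for $N$ continuous functions. We also show that the integral of a function against any nonincreasing density is at least its average over any interval ending at a certain point $t$, which depends only on the function. In Section~\ref{sec:multiplier} we use a Lagrange multiplier to put these $N$ points in a convenient position. In Section~\ref{sec:final} we choose the $N$ intervals to be the projections of one segment in the hyperplane, and this finishes the proof. The only tools used without proof are standard ones: the Hahn--Banach theorem, Fubini's theorem and the weak compactness of the set of probability measures on a compact metric space.

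\subsection{Connection with earlier proofs}

Theorem~\ref{thm:main} is due to B.~Wang and R.~Wang, who treated equal marginals in \cite{WW11} and the general case in \cite{WW16}. Their general proof decomposes the measures into ones with step densities and runs an induction on the number of steps. The survey \cite[Section 2.2]{Wang} describes these arguments as long and technical, and its Open Problem~2 asks for probabilistic or analytic proofs of this and several related results. It mentions duality as a possible tool. The present paper gives such a proof for monotone densities.

Zimin \cite{Zimin} proved the theorem by means of the Krein--Milman theorem and Milman's converse. He reduces it to tuples of densities with at most two steps, and then shows by a series of case distinctions that every such tuple, unless it consists of Dirac measures, is a nontrivial mixture of other admissible tuples.

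Pebody \cite{Pebody} proved the discrete analogue for $N = 3$, settling a conjecture of Kleinberg, Sawin and Speyer. He reduces to two uniform marginals and one marginal with two steps, and then combines an induction with an explicit coupling. For continuous triples of this special form, Bichler and Ghosh \cite[Lemma 4.3]{BG} recently constructed explicit plans. Our argument avoids both the reduction and the construction. The price is that it proves existence only and gives no formula for the plan.

Several of our ingredients are known. Lemma~\ref{lem:duality} is a case of Strassen's criterion \cite[Theorem 7]{Strassen}; see also \cite[Theorem 1]{Wang} and \cite[Section 1.2]{Zimin}. The averaging operator $T$ comes from Khintchine's representation of a monotone density as a mixture of uniform ones \cite{Khintchine}, and it is used in \cite{Zimin}. The device of changing one coordinate at a time, which ends the proof of Lemma~\ref{lem:multiplier}, appears in \cite[Lemma 5]{Pebody}. Uniform measures cut from the right ends of the supports, and tuples of intervals in which one length is the sum of the others, occur in \cite[Section 3]{Zimin}. What appears to be new is to work at the minimum points of the averaged potentials, with the multiplier chosen so that one segment suffices.

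\section{Dual potentials and nonincreasing densities}\label{sec:measures}
\subsection{Notation and the dual criterion}

After a translation and a dilation, the plan we are looking for will be concentrated on the simplex
\[
\Delta = \{x \in [0, 1]^N \colon x_1 + \dots + x_N = 1\}.
\]

\begin{lemma}\label{lem:duality}
Let $\mu_1, \dots, \mu_N$ be probability measures on $[0, 1]$ such that
\begin{equation}\label{eq:dual}
\min_{x \in \Delta}\sum_{k = 1}^N f_k(x_k) \le \sum_{k = 1}^N \int f_k\,d\mu_k
\end{equation}
for all $f_1, \dots, f_N \in C[0, 1]$. Then they are the marginals of a probability measure on $\Delta$.
\end{lemma}
\begin{proof}
Let $\mathcal{F}$ be the set of tuples of marginals of probability measures on $\Delta$. It is a convex weak$^*$ compact subset of the dual of $(C[0, 1])^N$, being a continuous linear image of a convex compact set. If $(\mu_1, \dots, \mu_N) \notin \mathcal{F}$, the Hahn--Banach theorem gives continuous functions $f_k$ with $\sum_k \int f_k\,d\mu_k < \sum_k \int f_k\,d\nu_k$ for all $(\nu_1, \dots, \nu_N) \in \mathcal{F}$. This contradicts \eqref{eq:dual}, because $(\delta_{x_1}, \dots, \delta_{x_N}) \in \mathcal{F}$ for every $x \in \Delta$.
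\end{proof}

\subsection{Minimum points of the running average}

\begin{definition}
Denote by $\mathcal{D}$ the set of probability measures on $[0, 1]$ of the form $\alpha\delta_0 + \rho(x)\,dx$, where $\alpha \ge 0$ and $\rho$ is nonnegative and nonincreasing, possibly unbounded. For $g \in C[0, 1]$ define $Tg \in C[0, 1]$ by
\[
Tg(s) = \int_0^1 g(su)\,du.
\]
\end{definition}
Thus $Tg(s)$ is the average of $g$ over $[0, s]$, and $Tg(0) = g(0)$.

\begin{lemma}\label{lem:average}
Let $g \in C[0, 1]$, and let $t$ be a minimum point of $Tg$ on $[0, 1]$. Then
\[
\int_0^1 g(t - au)\,du \le \int g\,d\mu \qquad \text{for all } a \in [0, t] \text{ and all } \mu \in \mathcal{D}.
\]
\end{lemma}
\begin{proof}
Adding a constant to $g$, we may assume that $Tg(t) = 0$. Then $g(0) = Tg(0) \ge 0$, and the function $G(s) = \int_0^s g(x)\,dx = s\,Tg(s)$ is nonnegative on $[0, 1]$ and vanishes at $t$.

Let $\mu = \alpha\delta_0 + \rho(x)\,dx$. Every nonempty set $\{\rho > y\}$ is an interval with left endpoint $0$, so the integral of $g$ over it is a value of $G$. By Fubini's theorem,
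\[
\int g\,d\mu = \alpha g(0) + \int_0^\infty \int_{\{\rho > y\}} g(x)\,dx\,dy \ge 0.
\]
On the other hand, for $0 < a \le t$ we have
\[
\int_0^1 g(t - au)\,du = \frac{G(t) - G(t - a)}{a} \le 0.
\]
For $a = 0$ we need $g(t) \le 0$. This follows by letting $a \to 0$ if $t > 0$, and from $g(0) = Tg(0) = 0$ if $t = 0$.
\end{proof}

\section{The choice of the Lagrange multiplier}\label{sec:multiplier}

\begin{lemma}\label{lem:multiplier}
Let $N \ge 2$ and $h_1, \dots, h_N \in C[0, 1]$. There exist $\lambda \in \R$, points $t_1, \dots, t_N \in [0, 1]$ and an index $j$ such that each $t_k$ minimizes $h_k(s) - \lambda s$ on $[0, 1]$ and
\begin{equation}\label{eq:crossing}
\sum_{k \ne j} t_k \le 1 \le \sum_{k = 1}^N t_k.
\end{equation}
\end{lemma}
\begin{proof}
Let $M(\lambda)$ be the nonempty set of all $t \in [0, 1]^N$ such that
\begin{equation}\label{eq:minimum}
h_k(t_k) - \lambda t_k \le h_k(s) - \lambda s \qquad \text{for all } k \text{ and all } s \in [0, 1].
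\end{equation}
Let $\Lambda_-$ (respectively $\Lambda_+$) be the set of $\lambda$ for which $M(\lambda)$ contains a tuple with sum at most $1$ (respectively at least $1$). These two sets cover $\R$. They are closed, since $[0, 1]^N$ is compact and \eqref{eq:minimum} is preserved under limits in $(\lambda, t)$. They are also nonempty. Indeed, if all $|h_k| \le B$, then \eqref{eq:minimum} with $s = 0$ gives $t_k \le 2B/|\lambda|$ for $\lambda < 0$, and with $s = 1$ it gives $1 - t_k \le 2B/\lambda$ for $\lambda > 0$. So the sum tends to $0$ as $\lambda \to -\infty$ and to $N > 1$ as $\lambda \to +\infty$.

Since $\R$ is connected, some $\lambda$ belongs to both sets. Take $p, q \in M(\lambda)$ with $\sum_k p_k \le 1 \le \sum_k q_k$, and let $j \ge 1$ be the first index for which the tuple
\[
t = (q_1, \dots, q_j, p_{j + 1}, \dots, p_N) \in M(\lambda)
\]
has sum at least $1$. Then $p_j + \sum_{k \ne j} t_k \le 1$, by the choice of $j$ if $j > 1$ and by the choice of $p$ if $j = 1$. As $p_j \ge 0$, this gives \eqref{eq:crossing}.
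\end{proof}

\section{Flatness of tuples with nonincreasing densities}\label{sec:final}
\subsection{Integration along a segment}

\begin{proposition}\label{prop:flat}
If $\mu_1, \dots, \mu_N \in \mathcal{D}$ and $\E(\mu_1) + \dots + \E(\mu_N) = 1$, then $\mu_1, \dots, \mu_N$ are the marginals of a probability measure on $\Delta$.
\end{proposition}
\begin{proof}
Every measure in $\mathcal{D}$ has mean less than $1$, so $N \ge 2$. By Lemma~\ref{lem:duality} it suffices to prove \eqref{eq:dual} for given $f_1, \dots, f_N \in C[0, 1]$. Take $\lambda$, $t_k$ and $j$ from Lemma~\ref{lem:multiplier} applied to $h_k = Tf_k$, and put $g_k(x) = f_k(x) - 2\lambda x$. Then $Tg_k(s) = h_k(s) - \lambda s$, so $t_k$ is a minimum point of $Tg_k$.

Put $a_j = t_1 + \dots + t_N - 1$. By \eqref{eq:crossing} we have $a_j \in [0, t_j]$. Since $t_j \le 1$, we also have $a_j \le \sum_{k \ne j} t_k$, so there are numbers $a_k \in [0, t_k]$, $k \ne j$, with $\sum_{k \ne j} a_k = a_j$. For $u \in [0, 1]$ define
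\begin{equation}\label{eq:segment}
x_j(u) = t_j - a_j(1 - u), \qquad x_k(u) = t_k - a_k u \quad (k \ne j).
\end{equation}
These numbers are nonnegative and their sum is $t_1 + \dots + t_N - a_j = 1$, so $x(u) \in \Delta$. Applying Lemma~\ref{lem:average} to each $g_k$, with the substitution $u \mapsto 1 - u$ for $k = j$, we obtain
\[
\min_{x \in \Delta}\sum_{k = 1}^N g_k(x_k) \le \sum_{k = 1}^N \int_0^1 g_k(x_k(u))\,du \le \sum_{k = 1}^N \int g_k\,d\mu_k.
\]
Since $\sum_k x_k = 1$ on $\Delta$ and $\sum_k \E(\mu_k) = 1$, adding $2\lambda$ to both ends gives \eqref{eq:dual}.
\end{proof}

\begin{remark}
If $\mu_k$ is written as a mixture of uniform measures on intervals $[0, s_k]$, then $s_1 + \dots + s_N$ equals $2$ on average, and the reductions to step densities in \cite{Pebody, Zimin} have to preserve this value. Inequality \eqref{eq:dual}, however, is unchanged when any common linear function is subtracted from the $f_k$. We are therefore free to stop the multiplier where $t_1 + \dots + t_N$ crosses $1$ instead of $2$, and this is why no step densities have to be coupled.
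\end{remark}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Neither flatness nor \eqref{eq:condition} is affected if we translate the measures separately or dilate them by a common positive factor. Since $\E(\mu_k) > l_k$, we may assume that $l_k = 0$ for all $k$ and that $\E(\mu_1) + \dots + \E(\mu_N) = 1$. The theorem then says that the tuple is flat if and only if $r_k \le 1$ for all $k$.

\emph{Necessity.} Let $\gamma$ be a plan concentrated on $\{x_1 + \dots + x_N = C\}$. Integrating the sum gives $C = 1$. All coordinates are nonnegative $\gamma$-almost everywhere, so they are also at most $1$. Hence the support of each $\mu_k$ lies in $[0, 1]$, that is, $r_k \le 1$.

\emph{Sufficiency.} If $r_k \le 1$, the density of $\mu_k$, extended by zero, is nonincreasing on $[0, 1]$. Thus every $\mu_k$ belongs to $\mathcal{D}$, and Proposition~\ref{prop:flat} gives a plan concentrated on $\{x_1 + \dots + x_N = 1\}$.
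\end{proof}

\end{document}
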